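# Which Correlations Make Pareto Set Identification Easier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto set identification (PSI) seeks the items that no other item beats on every objective. Kone, Jourdan and Kaufmann observed on one instance that negative correlation between objectives shortens this search. We determine when it does, and by how much. In unstructured and combinatorial bandits, replacing the covariance $\Sigma$ by $\Gamma$ multiplies the characteristic time by at most $\max_{y\ge0}y^\top\Gamma y/y^\top\Sigma y$, and this constant is exact. Hence lowering a correlation never hurts. For two objectives we find the exact constant for every number of arms. The monotonicity extends to bounded distributions. It fails in linear bandits, where the exact constant is the maximum over all $y$. Finally, we give a polynomial-time algorithm with the best possible worst-case asymptotic sample complexity for sub-Gaussian objectives with arbitrary unknown dependence.

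## 1 INTRODUCTION

When an item is judged on several criteria, the errors in one measurement are rarely independent. Antibody levels in a patient tend to rise together, while a strong response to a drug may come with poor tolerance. A practitioner needs to know whether this dependence will lengthen or shorten a study, and what to assume when it is unknown.

We use the model of Kone et al. (2025). There are $K\ge2$ arms $a_1,\dots,a_K$ spanning $\mathbb R^h$, a finite set $\mathcal Z\subset\mathbb R^h$ of at least two answers, and an unknown, unconstrained $\theta\in\mathbb R^{h\times d}$ with $d\ge2$. Pulling arm $k$ returns an independent vector with mean $\theta^\top a_k$, Gaussian with covariance $\Sigma$ unless stated otherwise. Answer $z$ has mean $\mu_z=\theta^\top z$, and we write $\lambda_z=\lambda^\top z$ for other parameters. The setting is:

- *combinatorial* if the arms are the canonical basis and $\mathcal Z\subseteq\{0,1\}^K$;
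- *linear* if the answers are the arms;
- *unstructured* if it is both.

**Pareto Set Identification.** Answer $z$ dominates $x$ if $\mu_z\ge\mu_x$ and $\mu_z\ne\mu_x$. The Pareto set $S^\star(\theta)$ consists of the undominated answers, and $\mathrm{Alt}(S)=\{\lambda:S^\star(\lambda)\ne S\}$. An algorithm with stopping time $\tau_\delta$ is $\delta$-correct on a class if, on each instance, it stops with a wrong set with probability at most $\delta$.

**Notation.** Vector inequalities are coordinatewise, $\triangle_d$ is the simplex, and $\|y\|_\Sigma^2=y^\top\Sigma y$. A symmetric matrix $Q$ is *copositive* if $y^\top Qy\ge0$ for all $y\ge0$. Throughout, covariances satisfy $\|y\|_\Sigma>0$ on $\triangle_d$. This allows all positive definite matrices and the perfect correlation matrix $J=\mathbf 1\mathbf 1^\top$.

**Lower Bound.** For $N\in(0,\infty)^K$, let
$$D_\Sigma(\theta,N)^2=\inf\Big\{\sum_kN_k\|G^\top a_k\|_2^2:\ \theta+G\Sigma^{1/2}\in\mathrm{Alt}(S^\star(\theta))\Big\}.$$
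We call the sum the *cost* of moving to $\lambda=\theta+G\Sigma^{1/2}$. For invertible $\Sigma$ it equals $\sum_kN_k\|(\lambda-\theta)^\top a_k\|^2_{\Sigma^{-1}}$. The characteristic time is
$$T^\star(\theta,\Sigma)=2\inf\{\|N\|_1:D_\Sigma(\theta,N)\ge1\}=2\Big/\sup_{w\in\triangle_K,\,w>0}D_\Sigma(\theta,w)^2 .$$
Every algorithm that is $\delta$-correct on the Gaussian instances with covariance $\Sigma$ satisfies (Garivier and Kaufmann, 2016; Kone et al., 2025)
$$\mathbb E[\tau_\delta]\ge T^\star(\theta,\Sigma)\log\frac1{2.4\delta}.\tag{1}$$
We call $\theta$ *regular* if $T^\star<\infty$. Suprema of ratios are taken over regular instances.

**The Question.** On one instance with five arms and two objectives, Kone et al. (2025) saw negative correlation divide the stopping time by up to three. They suggested that $T^\star$ decreases on that instance. The usual argument of adding noise cannot explain this. It compares covariances in the semidefinite order, and two distinct correlation matrices are never comparable in that order, since their difference has zero trace. *For which pairs does $T^\star(\theta,\Gamma)\le T^\star(\theta,\Sigma)$ hold on every instance, and how large can the ratio be?*

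### 1.1 Contributions

In unstructured and combinatorial PSI the answer is the copositive order (Theorem 1). In linear PSI it is the semidefinite order (Theorem 4). We find the exact worst-case ratio in both cases, and its exact dependence on $K$ for unstructured PSI with two objectives (Theorem 2). The monotonicity requires neither Gaussian noise nor known dependence (Theorem 3).

Perfect correlation is therefore least favorable in the unstructured setting. This leads to an algorithm for sub-Gaussian marginals with unknown dependence, the original model of PSI. It runs in polynomial time, and its leading constant is optimal at every regular mean matrix, in the worst case over the noise (Theorem 5).

### 1.2 Related Work

Auer et al. (2016) and Kone et al. (2023) assume only sub-Gaussian marginals. The latter prove a non-asymptotic bound with leading term $88H\log(1/\delta)$, where $H$ is a sum of inverse squared gaps. Our asymptotic constant is at most $4H$ and can be of order $H/K$.

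Existing asymptotically optimal algorithms assume a parametric noise model. It is isotropic Gaussian for Crepon et al. (2024), Gaussian with known covariance for Kone et al. (2025), and an exponential family for Das et al. (2025). Xue et al. (2026) compare characteristic times across preference orders and feedback models, with identity covariance. We borrow the decomposition of $\mathrm{Alt}$ from Crepon et al. (2024) and Kone et al. (2025). Our tracking rule is that of Garivier and Kaufmann (2016) in the form used by Xue et al. (2026), who also take a union bound over count vectors.

In simulation optimization, Feldman and Hunter (2018) and Applegate et al. (2020) derive error exponents and allocations for given correlations. Our extremal instances use a limit with many dominated arms, as theirs do. Slepian (1962) proved that Gaussian orthant probabilities are monotone in the correlations. Copositivity is known to describe the convex ordering of nonnegative combinations of Gaussian coordinates (Müller, 2001). To our knowledge, none of these works compares the complexity of PSI across covariances.

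## 2 COMPARISON THEOREMS

Define
$$\kappa_+(\Gamma,\Sigma)=\max_{y\in\triangle_d}\frac{y^\top\Gamma y}{y^\top\Sigma y},\qquad\kappa(\Gamma,\Sigma)=\max_{y\ne0}\frac{y^\top\Gamma y}{y^\top\Sigma y},$$
the second for positive definite $\Sigma$.

**Theorem 1.** *In the combinatorial setting, $T^\star(\theta,\Gamma)\le\kappa_+(\Gamma,\Sigma)\,T^\star(\theta,\Sigma)$. The supremum of $T^\star(\theta,\Gamma)/T^\star(\theta,\Sigma)$ over unstructured instances equals $\kappa_+(\Gamma,\Sigma)$. Hence $T^\star(\theta,\Gamma)\le T^\star(\theta,\Sigma)$ on all of them if and only if $\Sigma-\Gamma$ is copositive.*

Matrices with nonnegative entries are copositive. So $T^\star$ is nondecreasing in every correlation coefficient, and $J$ is the hardest correlation matrix on every combinatorial instance.

**Two Objectives.** Let $\Sigma_\rho$ be the $2\times2$ correlation matrix with coefficient $\rho$.

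**Theorem 2.** *Let $K\ge2$ and $-1<\rho\le\rho'\le1$. Over unstructured instances with $K$ arms,*
$$\sup_\theta\frac{T^\star(\theta,\Sigma_{\rho'})}{T^\star(\theta,\Sigma_\rho)}=\left(\frac{\sqrt2+\sqrt{(K-2)(1+\rho')}}{\sqrt2+\sqrt{(K-2)(1+\rho)}}\right)^2 .$$

**Bounded Distributions.** Let $\mathcal D$ be the class of all laws on $[0,1]^d$, or of all laws on $\{0,1\}^d$. The dependence is now unknown and may differ between arms. The characteristic time of $\nu\in\mathcal D^K$, with Pareto set $S^\star$, is given by
$$T^\star(\nu)^{-1}=\sup_{w\in\triangle_K}\inf\Big\{\sum_kw_k\mathrm{KL}(\nu_k,\pi_k):\ \pi\in\mathcal D^K,\ \mathrm{mean}(\pi)\in\mathrm{Alt}(S^\star)\Big\}.$$
Write $\nu_k\preceq\nu_k'$ if $\mathbb E_{\nu_k}f(y^\top X)\le\mathbb E_{\nu'_k}f(y^\top X)$ for all $y\in\triangle_d$ and all continuous convex $f$ on $[0,1]$. This forces equal means.

**Theorem 3.** *In the combinatorial setting, if $\nu_k\preceq\nu'_k$ for all $k$, then $T^\star(\nu)\le T^\star(\nu')$.*

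For given marginals, the comonotone coupling is largest for $\preceq$ (Dhaene et al., 2002), so it is the hardest.

**Linear Setting.** With general features, the monotonicity disappears.

**Theorem 4.** *Let $\Sigma$ and $\Gamma$ be positive definite. For any arms and answers, $T^\star(\theta,\Gamma)\le\kappa(\Gamma,\Sigma)\,T^\star(\theta,\Sigma)$. The supremum of the ratio over linear instances equals $\kappa(\Gamma,\Sigma)$.*

Thus, of any two distinct invertible correlation matrices, each is strictly harder than the other on some linear instance.

### 2.1 Proof Sketches

To change the Pareto set, one answer must gain on others. In the combinatorial setting, it keeps that gain when its own arms rise and all other arms fall, on every objective. By duality, the tests that exclude an alternative weight the objectives of each arm with a common sign. Only the variances $y^\top\Sigma y$ with $y\ge0$ then matter, which gives Theorem 1 and, through KL duality, Theorem 3.

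The extremal instances place many dominated arms under one corner of the Pareto front. For Theorem 2 we match them with an explicit transformation of allocations. With features, the errors of two dominating arms can be forced to have opposite signs. This exposes every direction $y$ and gives Theorem 4.

## 3 ONE-SIDED TRACK-AND-STOP ALGORITHM

This section concerns the combinatorial setting. Let $\mathcal C=\mathbb R^d_+\cup(-\mathbb R^d_+)$. Let $\mathcal D_+(\Sigma)$ be the class of laws satisfying
$$\mathbb E\,e^{y^\top(X-\mathbb EX)}\le e^{\|y\|_\Sigma^2/2}\qquad\text{for all }y\in\mathcal C .$$

- A Gaussian with covariance $\Gamma$ belongs to $\mathcal D_+(\Sigma)$ exactly when $\Sigma-\Gamma$ is copositive.
- $\mathcal D_+(I_d)$ contains all negatively associated vectors with 1-sub-Gaussian marginals. For such vectors, $\mathbb E\prod_cf_c(X(c))\le\prod_c\mathbb Ef_c(X(c))$ whenever the $f_c\ge0$ are monotone in a common direction (Joag-Dev and Proschan, 1983).
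- $\mathcal D_+(J)$ is exactly the class of laws with 1-sub-Gaussian marginals, by Hölder's inequality with exponents $\|y\|_1/|y(c)|$.

The algorithm OS-TaS takes $\Sigma$ as input and first pulls each arm once. After $t\ge K$ pulls, let $N_t$ be the counts and $\hat\theta_t$ the matrix of empirical means.

### 3.1 Stopping Rule

Set
$$\ell=\log(t^{K+1}/\delta),\qquad\beta(t,\delta)=(1+1/\ell)^2\big(\ell+Kd\log(3+2\ell)\big).$$
Stop and return $S^\star(\hat\theta_t)$ when $D_\Sigma(\hat\theta_t,N_t)^2>2\beta(t,\delta)$.

**Lemma 1.** *With any sampling rule, this stopping rule is $\delta$-correct on $\mathcal D_+(\Sigma)^K$.*

### 3.2 Sampling Rule

Let $B_t=1+2\|\hat\theta_t\|_\infty$, with the entrywise norm. At $t=K$ and at each later perfect square, choose a positive $w_t\in\triangle_K$ that maximizes $D_\Sigma(\hat\theta_t,\cdot)^2$ up to the error $\xi_t=B_t^2\sqrt{2\log K}\,t^{-1/4}$. At other times keep $w_t=w_{t-1}$. Put
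$$\tilde w_t=(1-t^{-1/2})w_t+t^{-1/2}\mathbf 1/K,$$
and pull an arm maximizing $\sum_{r=K}^t\tilde w_{r,k}-N_{t,k}$.

**Computational Cost.** Let $m(i,j)=\min_c(\mu_j(c)-\mu_i(c))$ and $M(i,j)=-m(i,j)$.

**Lemma 2.** *In the unstructured setting, with $S=S^\star(\theta)$,*
$$D_J(\theta,N)^2=\min\Big\{\min_{i\ne j\in S}\frac{M(i,j)^2}{1/N_i+1/N_j},\ \min_{i\notin S}\min_{b\ge0}\Big[N_ib^2+\sum_{j\in S}N_j(m(i,j)-b)_+^2\Big]\Big\}.$$
*With $\Sigma=J$, OS-TaS uses $O(K^2(d+\log K))$ arithmetic operations per round, amortized.*

### 3.3 Theoretical Guarantees

**Theorem 5.** *OS-TaS is $\delta$-correct on $\mathcal D_+(\Sigma)^K$. For any arms with sub-Gaussian marginals and regular mean $\theta$,*
$$\limsup_{\delta\to0}\ \mathbb E[\tau_\delta]/\log(1/\delta)\le T^\star(\theta,\Sigma).$$
*For each regular $\theta$, some instance in $\mathcal D_+(\Sigma)^K$ with mean $\theta$ forces $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge T^\star(\theta,\Sigma)$ for all algorithms that are $\delta$-correct on this class.*

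We can also say exactly when a wrong covariance is harmless.

**Corollary 1.** *Let $e(\delta)$ be the worst error probability of OS-TaS with input $\Sigma$, over $K$-armed unstructured Gaussian instances with covariance $\Gamma$. If $\Sigma-\Gamma$ is copositive, then $e(\delta)\le\delta$. Otherwise, for every $a\in(1/\kappa_+(\Gamma,\Sigma),1)$ and every large $K$, we have $e(\delta)\ge\delta^a$ for all small $\delta$.*

## 4 EXAMPLES

**Five Arms.** Take $K=5$ and $d=2$, as in the experiment of Kone et al. (2025). Relative to independence, Theorem 2 says that negative correlation divides $T^\star$ by at most $(1+\sqrt{3/2})^2\approx4.95$. Positive correlation multiplies it by at most about $1.51$. Both limits are sharp.

**Binary Efficacy and Safety.** Fix two Bernoulli marginals. Then $\mathbb Ef(y^\top X)$ is affine in $\mathbb P(X=(1,1))$, with slope $f(1)-f(y(1))-f(y(2))+f(0)\ge0$ for convex $f$. By Theorem 3, $T^\star$ is nondecreasing in the correlation of each arm.

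**Reversal With Features.** For $-1<\rho<\rho'<1$, the proof of Theorem 4 gives instances with four arms in $\mathbb R^2$ on which $T^\star(\theta,\Sigma_\rho)/T^\star(\theta,\Sigma_{\rho'})$ approaches $(1-\rho)/(1-\rho')$. There, positive correlation helps by an unbounded factor.

**Gap-Based Bounds.** Kone et al. (2023) use $H=\sum_k\Delta_k^{-2}$. For $i\notin S$, $\Delta_i=\max_{j\in S}m(i,j)$. For $j\in S$,
$$\Delta_j=\min\Big\{\min_{i\in S\setminus\{j\}}\min(M(i,j),M(j,i)),\ \min_{i\notin S}\big(M(i,j)_++\Delta_i\big)\Big\}.$$
Take $N_k=2/\Delta_k^2$ in Lemma 2, and keep only the $j$ attaining $\Delta_i$ in each sum. This gives $T^\star(\theta,J)\le4H$.

The improvement can grow with $K$. Let $\mu_K=0$ and $\mu_j=(\varepsilon,j,K-j)$ for $j<K$, with $0<\varepsilon\le1$. Then $H=K/\varepsilon^2$. Taking $N_1=N_K=2/\varepsilon^2$ and $N_j=2$ otherwise gives $T^\star(\theta,J)\le8/\varepsilon^2+4K$.

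## 5 PERSPECTIVES

Our comparisons concern the leading constant as $\delta\to0$, and lower-order terms can move the other way. With two arms, one dominating the other, the empirical Pareto set is correct with a Gaussian orthant probability. This increases with the correlations (Slepian, 1962), while $T^\star$ stays constant. A comparison at moderate confidence remains open.

OS-TaS is optimal against the worst dependence in its class, and it does not adapt to a more favorable one. In linear bandits no correlation is least favorable on all instances, so unknown dependence needs a different approach.

## A OUTLINE

Appendix B gives a dual formula for $D_\Sigma$. Appendix C proves Theorems 1, 2 and 4, and Appendix D proves Theorem 3. Appendices E and F analyze OS-TaS.

## B THE DUAL FORMULA

Fix a nonempty $S\subseteq\mathcal Z$.

**Lemma 3.** *We have $\lambda\in\mathrm{Alt}(S)$ if and only if some answer $z$, called a pivot, satisfies one of the following under $\lambda$:*

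*(a) $z\in S$ dominates some $x\in S$;*

*(b) $z\notin S$ is dominated by no $x\in S$.*

*In the combinatorial setting, put $s=2z-\mathbf 1$. Then $z$ remains a pivot after a vector of $s_k\mathbb R_+^d$ is added to each row $k$ of $\lambda$.*

*Proof.* Suppose $S^\star(\lambda)=S$. Then (a) fails, and (b) fails because every dominated answer is dominated by a Pareto optimal one. Conversely, suppose both fail. Every answer outside $S$ is then dominated by a member of $S$. By transitivity no member of $S$ is dominated, so $S^\star(\lambda)=S$.

For the last claim, $s_k(z_k-x_k)=|z_k-x_k|$, so no difference $\lambda_z-\lambda_x$ decreases. ∎

Thus $\mathrm{Alt}(S)$ is covered by the following closed cones, which we call *pieces*:
$$P^-_{z,x}=\{\lambda:\lambda_x\le\lambda_z\}\qquad(z\ne x\in S),$$
$$P^+_{z,c}=\{\lambda:\lambda_x(c_x)\le\lambda_z(c_x)\ \ \forall x\in S\}\qquad(z\notin S,\ c\in[d]^S).$$
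For the Frobenius inner product, their polar cones $U_P$ are respectively
$$\{(x-z)y^\top:y\ge0\}\qquad\text{and}\qquad\Big\{\sum_{x\in S}\alpha_x(x-z)e_{c_x}^\top:\alpha\ge0\Big\}.$$
We call $u\in U_P$ a *certificate*. Its *margin* is $\langle u,\theta\rangle$. Its *variance* is $v_\Sigma(u,N)=\mathrm{Tr}(V_N^{-1}u\Sigma u^\top)$, where $V_N=\sum_kN_ka_ka_k^\top$.

In the combinatorial setting, $x_k-z_k$ is zero or has the sign of $-s_k$, for every $x$. So the rows $u_k$ of any certificate satisfy
$$u_k\in\mathcal C,\qquad v_\Sigma(u,N)=\sum_k\|u_k\|_\Sigma^2/N_k.\tag{2}$$

**Lemma 4.** *Let $S=S^\star(\theta)$. The least cost of moving into a piece $P$ is $D_P^2$, where*
$$D_P=\sup\{\langle u,\theta\rangle:\ u\in U_P,\ v_\Sigma(u,N)\le1\}.$$
*Moreover $D_\Sigma(\theta,N)\ge\min_PD_P$, with equality in the combinatorial setting.*

*Proof.* The displacements of cost at most 1 form the compact convex symmetric set $E=\{G\Sigma^{1/2}:\|V_N^{1/2}G\|_F\le1\}$. Its support function is $\sqrt{v_\Sigma(\cdot,N)}$. By separation, $\theta+rE$ meets $P$ if and only if $\langle u,\theta\rangle\le r\sqrt{v_\Sigma(u,N)}$ for all $u\in U_P$. This proves the first claim and the inequality.

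The range of $\Sigma$ contains a vector $b>0$. Otherwise, separation would give a nonzero $y\ge0$ with $\Sigma y=0$. In the combinatorial setting, let $\lambda$ lie in a piece with first index $z$, and let $s=2z-\mathbf 1$. Adding $\varepsilon sb^\top$ increases $\lambda_z-\lambda_x$ by $\varepsilon\|z-x\|_1b>0$ for each $x\ne z$. The result lies in $\mathrm{Alt}(S)$ by Lemma 3. Letting $\varepsilon\to0$ gives equality. ∎

## C COMPARISON OF GAUSSIAN MODELS

### C.1 Proof of Theorem 1

By (2), $v_\Gamma\le\kappa_+v_\Sigma$ on all certificates. Lemma 4 gives $D_\Sigma^2\le\kappa_+D_\Gamma^2$, which is the upper bound. Sharpness follows by letting $n\to\infty$ in the next lemma.

**Lemma 5.** *Let $y\in\triangle_d$, $n\ge1$, $\gamma_j=\Gamma_{jj}^{1/2}$ and $\sigma_j=\Sigma_{jj}^{1/2}$. Over unstructured instances with $n+d$ arms,*
$$\sup_\theta\frac{T^\star(\theta,\Gamma)}{T^\star(\theta,\Sigma)}\ge\left(\frac{\sqrt n\|y\|_\Gamma+y^\top\gamma}{\sqrt n\|y\|_\Sigma+y^\top\sigma}\right)^2 .$$

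*Proof.* Put $g=\sqrt n\,\Gamma y/\|y\|_\Gamma+\gamma$, so that $y^\top g=\sqrt n\|y\|_\Gamma+y^\top\gamma$. For $j\in[d]$, set $\mu_j(j)=g_j$ and $\mu_j(c)=L$ for $c\ne j$. The other $n$ arms have mean zero. Some $g_j$ is positive, so $S^\star=[d]$ for large $L$.

*Under $\Gamma$.* Given $N$, let $i$ be the zero arm with the smallest $N_i$. Add $\sqrt n\,\Gamma y/\|y\|_\Gamma$ to its mean, at cost $nN_i$. Subtract $\Gamma e_j/\gamma_j$ from each arm $j\in[d]$, at cost $N_j$. Now $\lambda_j(j)=\lambda_i(j)$ for all $j\in[d]$, so $\lambda\in P^+_{i,\mathrm{id}}$. Hence $D_\Gamma^2\le\|N\|_1$ and $T^\star(\theta,\Gamma)\ge2$.

*Under $\Sigma$.* Give each zero arm the count $A>0$ and each arm $j\in[d]$ a count $N_j>0$, subject to
$$\|y\|_\Sigma^2/A+\sum_jy(j)^2\sigma_j^2/N_j\le(y^\top g)^2 .$$
The certificate with $\alpha=y$ shows that $D_P\ge1$ for each $P=P^+_{i,\mathrm{id}}$. Every other piece has a certificate $(x-z)e_c^\top$ whose margin is $L-O(1)$ and whose variance does not depend on $L$. So $T^\star(\theta,\Sigma)\le2(nA+\sum_jN_j)$ for large $L$.

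By Cauchy–Schwarz, the infimum of $nA+\sum_jN_j$ under the constraint is $(\sqrt n\|y\|_\Sigma+y^\top\sigma)^2/(y^\top g)^2$. ∎

### C.2 Proof of Theorem 2

Let $n=K-2$, let $R^2$ be the claimed value, and write $\rho$ for $\Sigma_\rho$ in subscripts. For $n\ge1$, Lemma 5 with $y=(1/2,1/2)$ gives the lower bound. For $n=0$ it follows from Theorem 1.

For the upper bound, assume $\rho<\rho'$ and take $N$ with $D_\rho(\theta,N)\ge1$. We construct $N'\ge N$ with $\|N'\|_1\le R^2\|N\|_1$ and $D_{\rho'}(\theta,N')\ge1$.

*Pieces $P^-$.* Let $i\ne j\in S$ and $c\in\{1,2\}$. Moving both arms along $\Sigma_\rho e_c$ equalizes their coordinate $c$ at cost
$$(\mu_i(c)-\mu_j(c))^2/(1/N_i+1/N_j).$$
Two vectors of $\mathbb R^2$ that share a coordinate are ordered. So this move reaches a piece, and its cost is at least 1. The two coordinates of $\mu_i-\mu_j$ are therefore nonzero, and they have opposite signs because $i,j\in S$. Each piece $P^-$ thus has a certificate with $y=e_c$ showing $D_P\ge1$. It remains valid under $\rho'$ for every $N'\ge N$.

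*Pieces $P^+$.* Let $i\notin S$, and normalize a nonzero certificate by $\sum_{j\in S}\alpha_j=1$. Put $y=\sum_j\alpha_je_{c_j}\in\triangle_2$ and $N_S=\sum_{j\in S}N_j$. Then
$$v_\rho(u,N)=\|y\|_\rho^2/N_i+Q,\qquad Q=\sum_{j\in S}\alpha_j^2/N_j\ge1/N_S .$$
If $|S|=1$, then $y$ is a vertex and the variance does not depend on $\rho$. If $|S|=K$, there is no such piece. In both cases take $N'=N$.

Otherwise $1\le K-|S|\le n$ and $R>1$. With $p=2y(1)y(2)\in[0,1/2]$, we have $\|y\|_\rho^2=1-(1-\rho)p$ and
$$\partial_p\log(1+\sqrt n\|y\|_\rho)=-\frac{\sqrt n(1-\rho)}{2\|y\|_\rho(1+\sqrt n\|y\|_\rho)} .$$
This is nondecreasing in $\rho$. So $(1+\sqrt n\|y\|_{\rho'})/(1+\sqrt n\|y\|_\rho)$ is largest at $p=1/2$, where it equals $R$. Hence
$$\|y\|_{\rho'}\le R\|y\|_\rho+(R-1)/\sqrt n .$$
Define
$$N'_j=RN_j\quad(j\in S),\qquad N'_i=R^2N_i+R(R-1)N_S/n\quad(i\notin S).$$
Then $\|N'\|_1\le R^2\|N\|_1$. Using $(a+b)^2/(A+B)\le a^2/A+b^2/B$, we get
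$$v_{\rho'}(u,N')=\frac{\|y\|^2_{\rho'}}{N'_i}+\frac QR\le\frac{\|y\|_\rho^2}{N_i}+\frac{R-1}{RN_S}+\frac QR\le v_\rho(u,N).$$
Lemma 4 gives $D_{\rho'}(\theta,N')\ge1$. ∎

### C.3 Proof of Theorem 4

The matrix $\kappa\Gamma^{-1}-\Sigma^{-1}$ is positive semidefinite. So $D_\Sigma^2\le\kappa D_\Gamma^2$, which is the upper bound.

Let $y$ attain $\kappa$. If $y\in\mathcal C$, Theorem 1 gives sharpness. Otherwise choose $s\in\{\pm1\}^d$ with $s_jy(j)=|y(j)|$. Since $s$ has both signs, $s^\perp$ meets the open positive orthant. It therefore has a basis $b_1,\dots,b_{d-1}$ of strictly positive vectors. Take $h=d$, with the $2d$ arms and answers
$$0,\quad e_1,\dots,e_d,\quad-Lb_1,\dots,-Lb_{d-1}.$$
Let $q=\Gamma y/\|y\|_\Gamma$. Set $\theta_{jj}=s_jq(j)$ and $\theta_{jc}=L$ for $c\ne j$. Since $\sum_j|y(j)|\theta_{jj}=\|y\|_\Gamma>0$, some $e_j$ dominates the answer $0$. Every coordinate of the mean of $-Lb_k$ tends to $-\infty$. So $S^\star=\{e_1,\dots,e_d\}$ for large $L$.

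*Under $\Gamma$.* The parameter $\lambda=\theta-sq^\top-\varepsilon J$ has $\lambda_{jj}=-\varepsilon$. No $e_j$ dominates $0$, so $\lambda\in\mathrm{Alt}(S^\star)$. As $\varepsilon\to0$, its cost tends to $\sum_kN_k(s^\top a_k)^2\le\|N\|_1$. Hence $T^\star(\theta,\Gamma)\ge2$.

*Under $\Sigma$.* Fix $\eta\in(0,1)$. Let $w$ give weight $(1-\eta)/d$ to each $e_j$ and $\eta/d$ to each other arm. Then
$$V_w=\frac{1-\eta}dI_d+\frac{\eta L^2}d\sum_kb_kb_k^\top,\qquad V_w^{-1}\to\frac{ss^\top}{1-\eta}\quad(L\to\infty).$$
For $P^+_{0,\mathrm{id}}$, the certificate $u=\mathrm{diag}(|y|)$ has margin $\|y\|_\Gamma$. Since $u^\top s=y$, its variance tends to $\|y\|_\Sigma^2/(1-\eta)$.

Every other piece has a certificate $(x-z)e_c^\top$ whose margin tends to infinity. Its variance stays bounded, because $a_k^\top V_w^{-1}a_k\le1/w_k$. By Lemma 4, $\limsup_LT^\star(\theta,\Sigma)\le2/((1-\eta)\kappa)$. Let $\eta\to0$. ∎

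## D BOUNDED DISTRIBUTIONS

We use the following formula of Honda and Takemura (2010). For a law $F$ on $[0,1]$ and $a\in(0,1)$,
$$\inf_{G:\ \mathrm{mean}(G)\ge a}\mathrm{KL}(F,G)=\max_{0\le\eta\le1/(1-a)}\mathbb E_F\log(1-\eta(X-a)),\tag{3}$$
where $G$ ranges over laws on $[0,1]$. The infimum is attained, by weak compactness and lower semicontinuity.

**Lemma 6.** *Let $\nu,\nu',\pi\in\mathcal D$ with $\nu\preceq\nu'$ and $r=\mathrm{KL}(\nu,\pi)<\infty$. There is $\pi'\in\mathcal D$ with $\mathrm{KL}(\nu',\pi')\le r$ and $\mathrm{mean}(\pi')\ge\mathrm{mean}(\pi)$. The same holds with the inequality between means reversed.*

*Proof.* The set $B=\{\mathrm{mean}(\pi'):\pi'\in\mathcal D,\ \mathrm{KL}(\nu',\pi')\le r\}$ is convex and compact. If the first claim fails, separation gives $y\in\triangle_d$ with
$$\max_{b\in B}y^\top b<a:=y^\top\mathrm{mean}(\pi).$$
In particular $a>0$. Let $F,F',G$ be the laws of $y^\top X$ under $\nu,\nu',\pi$. Data processing gives $\mathrm{KL}(F,G)\le r$. If $a=1$, then $G$, hence $F$, hence $F'$, is the point mass at 1. This contradicts $\mathrm{mean}(\nu')\in B$, so $a<1$.

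Each integrand in (3) is a decreasing limit of continuous concave functions. So the value of (3) at $F'$ is at most its value at $F$. There is thus a law $G'$ with mean at least $a$ and $\mathrm{KL}(F',G')\le r$.

Let $f$ be the density, with respect to $F'$, of the absolutely continuous part of $G'$. Define $\pi'$ as $f(y^\top x)\,\nu'(dx)$ plus the remaining mass at the point $\mathbf 1$. Then $\pi'\in\mathcal D$ and
$$\mathrm{KL}(\nu',\pi')\le-\int\log f\,dF'=\mathrm{KL}(F',G')\le r .$$
Also $y^\top\mathrm{mean}(\pi')\ge\mathrm{mean}(G')\ge a$, a contradiction. The map $x\mapsto\mathbf 1-x$ gives the second claim. ∎

*Proof of Theorem 3.* Let $\pi$ be an alternative to $\nu$ with pivot $z$. For each $k$ with $\mathrm{KL}(\nu_k,\pi_k)<\infty$, apply Lemma 6, raising the mean if $z_k=1$ and lowering it otherwise. For the other $k$, keep $\pi'_k=\pi_k$. By Lemma 3, $\pi'$ is an alternative, and $\mathrm{KL}(\nu'_k,\pi'_k)\le\mathrm{KL}(\nu_k,\pi_k)$ for all $k$. So for every $w$, the infimum for $\nu'$ is at most the infimum for $\nu$. ∎

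## E CORRECTNESS OF THE STOPPING RULE

*Proof of Lemma 1.* Fix positive integer counts $n=(n_k)$ with sum $t$. Define
$$U_n=\{u:\ u_k\in\mathcal C\ \ \forall k,\ v_\Sigma(u,n)\le1\},\qquad\psi_n(Y)=\max_{u\in U_n}\langle u,Y\rangle .$$
The set $U_n$ is compact, symmetric and spans $\mathbb R^{K\times d}$, so its convex hull is the unit ball of a norm. Let $W$ be a maximal $\eta$-separated subset of $U_n$ in this norm, with $\eta=1/(1+\ell)$. Comparing volumes gives $|W|\le(3+2\ell)^{Kd}$. Maximality gives $\psi_n\le\max_{u\in W}\langle u,\cdot\rangle+\eta\psi_n$, that is,
$$\psi_n(Y)\le(1+1/\ell)\max_{u\in W}\langle u,Y\rangle .$$

Let row $k$ of $Y_n$ be the average of the first $n_k$ centered observations of arm $k$. For $u\in U_n$, the definition of $\mathcal D_+(\Sigma)$ makes $\langle u,Y_n\rangle$ 1-sub-Gaussian. Therefore
$$\mathbb P\big(\psi_n(Y_n)^2>2\beta(t,\delta)\big)\le e^{-\ell}=\delta t^{-K-1}.$$
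At most $t^{K-1}$ count vectors have sum $t$, and $\sum_{t\ge2}t^{-2}<1$. So with probability at least $1-\delta$, we have $\psi_{N_t}(\hat\theta_t-\theta)^2\le2\beta(t,\delta)$ for all $t\ge K$.

Suppose this holds and $S^\star(\hat\theta_t)\ne S^\star(\theta)$. Then $\theta$ lies in a piece $P$ of $S^\star(\hat\theta_t)$. By (2), every $u\in U_P$ of variance at most 1 satisfies
$$\langle u,\hat\theta_t\rangle\le\langle u,\hat\theta_t-\theta\rangle\le\sqrt{2\beta(t,\delta)} .$$
By Lemma 4, the rule does not stop at time $t$. ∎

## F SAMPLE COMPLEXITY AND COMPUTATION

### F.1 Proof of Theorem 5

Correctness is Lemma 1. The lower bound is (1), since $\mathcal D_+(\Sigma)$ contains the Gaussians with covariance $\Sigma$. For the upper bound, run the sampling rule forever. Write $D=D_\Sigma$ and $D^\star=\sqrt{2/T^\star(\theta,\Sigma)}$.

**Tracking.** The coordinates of $E_t=\mathbf 1+\sum_{r=K}^{t-1}\tilde w_r-N_t$ sum to zero, and $E_K=0$. The pulled arm has a positive coordinate in $E_t+\tilde w_t$. By induction all coordinates of $E_t$ exceed $-1$, so all are below $K$. Since $\sum_{r=K}^{t-1}r^{-1/2}\ge2(\sqrt t-\sqrt K)$, for all large $t$
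$$N_t\ge\sum_{r=K}^{t-1}(1-r^{-1/2})w_r+\frac{\sqrt t}K\mathbf 1.\tag{4}$$

**Continuity.** A regular $\theta$ lies in none of its pieces, so $S^\star$ is constant near $\theta$. Let $C=\max_{y\in\triangle_d}1/\|y\|_\Sigma$. By (2) and Cauchy–Schwarz, certificates of variance at most 1 satisfy $\sum_k\|u_k\|_1\le C\sqrt{\|N\|_1}$. For $\theta'$ near $\theta$, Lemma 4 then gives
$$|D(\theta',N)-D(\theta,N)|\le C\sqrt{\|N\|_1}\,\|\theta'-\theta\|_\infty.\tag{5}$$

**Growth of the Statistic.** Fix a small $\varepsilon>0$, and let
$$\mathcal G_t=\{C\|\hat\theta_r-\theta\|_\infty\le\varepsilon\ \text{ for all }r\ge\sqrt t\}.$$
By (4) and the sub-Gaussian marginals, for some $c>0$ and all large $t$,
$$\mathbb P(\mathcal G_t^{\mathsf c})\le2Kd\sum_{n\ge t^{1/4}/K}e^{-cn},$$
which is summable in $t$.

Work on $\mathcal G_t$ with $t\ge t_1$, where $t_1$ is large and independent of $\delta$. For $r\ge4\sqrt t$, the vector $w_r$ was computed at a time $r'\ge r/4\ge\sqrt t$, when $\xi_{r'}\le\varepsilon^2$. Two uses of (5) give $D(\theta,w_r)\ge D^\star-3\varepsilon$.

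The function $D(\theta,\cdot)^2$ is an infimum of linear functions with nonnegative coefficients, so it is monotone and superadditive. By (4),
$$D(\theta,N_t)^2\ge\sum_{4\sqrt t\le r<t}(1-r^{-1/2})(D^\star-3\varepsilon)^2\ge t(D^\star-4\varepsilon)^2 .$$
Then (5) gives $D(\hat\theta_t,N_t)^2\ge t(D^\star-5\varepsilon)^2$.

**Conclusion.** Let $t_\delta$ be the last $t$ with $t(D^\star-5\varepsilon)^2\le2\beta(t,\delta)$. Since $\beta=\ell+o(\ell)$ as $\ell\to\infty$,
$$t_\delta\le(2+o(1))\log(1/\delta)/(D^\star-5\varepsilon)^2 .$$
For $t>\max(t_1,t_\delta)$, the event $\mathcal G_t$ implies $\tau_\delta\le t$. Hence
$$\mathbb E[\tau_\delta]\le1+t_1+t_\delta+\sum_{t\ge t_1}\mathbb P(\mathcal G_t^{\mathsf c}).$$
Divide by $\log(1/\delta)$, then let $\delta\to0$ and $\varepsilon\to0$. ∎

### F.2 Proof of Corollary 1

The first claim is Lemma 1. For the second, Lemma 5 gives, for every large $K$, an instance with $T^\star(\theta,\Sigma)<a\,T^\star(\theta,\Gamma)$. The algorithm is $e(\delta)$-correct under $\Gamma$. So (1) and Theorem 5 give
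$$T^\star(\theta,\Gamma)\log\frac1{2.4\,e(\delta)}\le\mathbb E[\tau_\delta]\le(T^\star(\theta,\Sigma)+o(1))\log\frac1\delta .$$
Hence $e(\delta)\ge\delta^a$ for small $\delta$. ∎

### F.3 Proof of Lemma 2

Under $J$, the possible moves are $\lambda_k=\mu_k+b_k\mathbf 1$, at cost $\sum_kN_kb_k^2$. The piece $P^-_{j,i}$ requires $b_j-b_i\ge M(i,j)\ge0$. The union of the pieces $P^+_{i,c}$ over $c$ requires $b_i-b_j\ge m(i,j)$ for all $j\in S$. Minimizing the cost and applying Lemma 4 gives the formula.

Computing $S$ and all $m(i,j)$ takes $O(K^2d)$ operations. Each minimization over $b$ is convex and piecewise quadratic, and takes $O(K\log K)$ operations by sorting. At $\hat\theta_t$, the minimizing move gives a supergradient $(b_k^2)_k$ of the concave function $D_J(\hat\theta_t,\cdot)^2$, with entries at most $B_t^2$.

For a concave function on $\triangle_K$ with supergradients bounded by $G$ in the sup norm, the best of $n$ entropic mirror ascent iterates is within $G\sqrt{2\log K/n}$ of the supremum (Beck and Teboulle, 2003). These iterates are positive, and $n=\lceil\sqrt t\rceil$ achieves the accuracy $\xi_t$. Updates occur only at $t=K$ and at perfect squares, so the first $t$ rounds use $O(t)$ evaluations of the formula. ∎
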